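\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\TGV}{\mathrm{TGV}}
\newcommand{\ICTV}{\mathrm{ICTV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\Ad}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Higher-order parameter learning without smoothing]{Bilevel learning of higher-order total variation parameters without smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

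\begin{abstract}
We study the bilevel problem of learning the two weights of $\TGV^2$ and $\ICTV$ denoising in function space. The existing differentiability theory for this problem needs a Huber regularisation and an elliptic regularisation of the denoising model. We remove both. For all data in $L^2$, the solution operator is Fr\'echet differentiable at almost every parameter and is locally of class $H^1$, with an explicit bound that is independent of the smoothing. As a consequence, the adjoint gradients of the smoothed problems converge weakly to the gradient of the unsmoothed one. We also derive a sequential optimality system that needs no constraint qualification. The regularity result is sharp: its constant is attained for both regularisers, and for $\ICTV$ denoising of a bounded image on a polygon the solution operator need not belong to $W^{1,q}_{\loc}$ for any $q>2$. In particular, it need not be locally Lipschitz.
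\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with derivatives and optimality conditions for parameter learning in higher-order total variation denoising. A variational denoising model assigns to a noisy image $f$ the reconstruction
\begin{equation}\label{eq:den}
S(\alpha,\beta)=\argmin_u\ \tfrac12\norm{u-f}_{L^2(\Omega)}^2+\mathcal R_{\alpha,\beta}(u).
\end{equation}
We consider regularisers of the form
\begin{equation}\label{eq:reg}
\mathcal R_{\alpha,\beta}(u)=\min_{w}\ \alpha|Du-w|(\Omega)+\beta|Ew|(\Omega),
\end{equation}
where $E$ is the symmetrised gradient. If $w$ ranges over all fields of bounded deformation, this is the total generalised variation $\TGV^2$ of Bredies, Kunisch and Pock \cite{BKP}. If $w$ is restricted to gradient fields, it is the infimal convolution $\ICTV$ of Chambolle and Lions \cite{CL}. In bilevel learning \cite{DS,KP} the weights are selected by solving
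\begin{equation}\label{eq:learn}
\min_{\alpha,\beta}\ F(S(\alpha,\beta)),
\end{equation}
where the cost $F$ compares the reconstruction with a clean image $f_0$.

De los Reyes, Sch\"onlieb and Valkonen \cite{DSV} analyse \eqref{eq:learn} after two modifications of \eqref{eq:den}. The Euclidean norm is replaced by a Huber function with parameter $\gamma<\infty$, and an $H^1$ term with weight $\mu>0$ is added. For the smoothed $\TGV^2$ model they obtain Fr\'echet differentiability of the solution operator and an optimality system \cite[Theorems 3.1 and 3.2]{DSV}. For $\ICTV$ they point to G\^ateaux differentiability and derive the adjoint equation formally. Their estimates rest on ellipticity and degenerate as $\mu\to0$, while their computations use $\mu=10^{-10}$. It is therefore natural to ask whether the original model has a derivative at all, and whether the computed gradients approximate it.

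Let us recall what is known in this direction. In function space, the unsmoothed problem has optimal parameters under natural conditions on the data, and it is the $\Gamma$-limit of the smoothed problems \cite{DSV16}. Existence results for spatially varying weights are given in \cite{PPRV,DFFI}, and a regularised dual formulation is treated in \cite{HPRS}. After discretisation much more is available. De los Reyes and Villac\'is \cite{DV} prove Lipschitz continuity, directional differentiability and M-stationarity for unsmoothed total variation, and De los Reyes \cite{D23} obtains stationarity systems that include $\TGV^2$. Recently, Suonper\"a and Valkonen \cite{SV} have derived coderivative conditions for nonsmooth inner problems in normed spaces. Their adjoint inclusion is shown to be necessary under a qualification condition. We are not aware of a differentiability theorem for the unsmoothed models \eqref{eq:den}--\eqref{eq:reg} in function space.

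Our main results hold for both regularisers, for every $f\in L^2(\Omega)$, and for all $\gamma\in(0,\infty]$ and $\mu\ge0$. Theorem \ref{thm:diff} shows that $S$ is Fr\'echet differentiable almost everywhere, that it is of class $H^1$ on every compact segment of positive parameters, and that
\begin{equation}\label{eq:intro}
\int_0^\infty\alpha\,\norm{\partial_\alpha S(\alpha,\beta)}_{L^2(\Omega)}^2\,d\alpha\le\tfrac12\norm f_{L^2(\Omega)}^2\qquad\text{for every }\beta>0.
\end{equation}
The same bound holds with the roles of $\alpha$ and $\beta$ exchanged. Because it is uniform in $\gamma$ and $\mu$, the adjoint gradients of \cite{DSV} converge weakly to the true gradient, with no coupling between $\gamma$ and $\mu$ (Theorem \ref{thm:grad}). Theorem \ref{thm:opt} gives an optimality system in sequential form at every local minimiser with positive weights. It covers the Huberised total variation cost, and for the smoothed model it gives back the system of \cite{DSV}. Along the way we obtain Fr\'echet differentiability for the smoothed $\ICTV$ model (Theorem \ref{thm:smooth}).

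In finite dimensions one would usually deduce differentiability almost everywhere from Lipschitz continuity. That route is closed here. In Theorem \ref{thm:sharp} we solve an $\ICTV$ problem on a polygon exactly, and find
\[
\norm{S(\alpha,\alpha-t)-S(\alpha,\alpha)}_{L^2(\Omega)}\ge c\,\frac{\sqrt t}{1+|\log t|}
\]
for all $\alpha$ in an interval and all small $t>0$. Thus the exponent $2$ in \eqref{eq:intro} cannot be increased, even locally.

Our main tool is the optimal value of the denoising problem. Its concavity in the weights, and the relation between its first derivatives and the penalty terms, are well known; see Ito, Jin and Takeuchi \cite{IJT} and Fornasier, Klemenc and Scagliotti \cite{FKS}. We use its second derivatives to control the minimiser. We also borrow the idea of adding a small multiple of the cost to the inner problem. It underlies differentiation by perturbation \cite{Domke,SB} and value function penalisation \cite{YZ,KKWN}.

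\medskip
\noindent{\bf Outline of the paper.} Section \ref{sec:prob} states the problem and collects the properties of the value function. Section \ref{sec:lag} contains the differentiability theorems, the gradient formulas and the optimality system. In Section \ref{sec:ex} two exactly solvable examples show that the differentiability result is sharp.

\section{Problem statement and existence analysis}\label{sec:prob}

\subsection{Formal statement}

Let $\Omega\subset\R^n$ be a bounded Lipschitz domain and let $f\in L^2(\Omega)$. We write $\norm\cdot$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. Vectors carry the Euclidean norm and matrices the Frobenius norm. Set
\[
W=\BD(\Omega)\ \text{ for }\TGV^2,\qquad
W=\{\nabla v: v\in W^{1,1}(\Omega),\ \nabla v\in\BV(\Omega;\R^n)\}\ \text{ for }\ICTV.
\]
Since $E\nabla v=D\nabla v$, the two models can be treated together. The state is a pair $y=(u,w)$ in $X=(\BV(\Omega)\cap L^2(\Omega))\times W$, and we put
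\[
A_1y=Du-w,\qquad A_2y=Ew .
\]
For $\gamma\in(0,\infty]$, the Huber function $|\xi|_\gamma$ equals $\frac\gamma2|\xi|^2$ if $|\xi|<1/\gamma$, and $|\xi|-\frac1{2\gamma}$ otherwise. For a vector measure $\nu=\nu^a\,dx+\nu^s$ we let
\begin{equation}\label{eq:dual}
|\nu|_\gamma(\Omega)=\int_\Omega|\nu^a|_\gamma\,dx+|\nu^s|(\Omega)
=\sup_{\psi\in C_c^\infty,\ |\psi|\le1}\ \int_\Omega\psi\cdot d\nu-\frac1{2\gamma}\int_\Omega|\psi|^2\,dx .
\end{equation}
Define $R_j(y)=|A_jy|_\gamma(\Omega)$ and $R=(R_1,R_2)$. Let $U$ be the Hilbert space of those $y\in X$ whose two components lie in $H^1$. For $a=(a_1,a_2)=(\alpha,\beta)$ and $\mu\ge0$ the denoising functional is
\[
J(y;a)=\tfrac12\norm{u-f}^2+\tfrac\mu2\norm y_U^2+a\cdot R(y).
\]
The middle term is absent if $\mu=0$, and is $+\infty$ outside $U$ if $\mu>0$. We abbreviate $\norm y_\mu^2=\norm u^2+\mu\norm y_U^2$ and write $\langle\cdot,\cdot\rangle_\mu$ for the associated bilinear form. The \emph{unsmoothed} problem \eqref{eq:den} is the case $(\gamma,\mu)=(\infty,0)$. The \emph{smoothed} problem of \cite{DSV} is the case $\gamma<\infty$, $\mu>0$.

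Let $P=(0,\infty)^2$. The set of admissible parameters is $\Ad=P$ if $\mu=0$, and $\Ad=[0,\infty)^2$ if $\mu>0$. Throughout, the cost $F:L^2(\Omega)\to[0,\infty]$ is convex and lower semicontinuous, with $F(0)<\infty$. This includes both costs of \cite{DSV}: the $L^2$ cost $\frac12\norm{u-f_0}^2$, and the Huberised total variation cost $|D(u-f_0)|_\eta(\Omega)$ with $f_0\in\BV(\Omega)$ and $\eta<\infty$.

For $\tau\ge0$ we also need the perturbed functional and its value,
\[
J_\tau(y;a)=J(y;a)+\tau F(u),\qquad V_\tau(a)=\inf_{y\in X}J_\tau(y;a).
\]
Testing with $y=0$ gives
\[
0\le V_\tau\le M_\tau:=\tfrac12\norm f^2+\tau F(0).
\]
We set $J_0=J$ and drop the index $\tau$ when it is zero.

\subsection{Existence of a solution and the value function}

We begin with two standard facts; compare \cite[Section 2]{DSV16}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Let $y_k=(u_k,w_k)\in X$, with $\norm{u_k}$ and $R(y_k)$ bounded. Then there is $y=(u,w)\in X$ such that, along a subsequence, $u_k\rightharpoonup u$ in $L^2$, $w_k\to w$ in $L^1$, and $R_j(y)\le\liminf R_j(y_k)$.
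\item[(ii)] Let $\gamma=\infty$ and $y\in X$. Then there are $y_k\in X$, smooth on $\overline\Omega$, such that $u_k\to u$ in $L^2$ and $\limsup R_j(y_k)\le R_j(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The measures $A_jy_k$ are bounded. By the Poincar\'e--Korn inequality \cite{Temam}, $w_k$ is bounded in $\BD$ up to infinitesimal rigid motions. These are bounded as well, as one sees by testing $w_k=Du_k-A_1y_k$ with finitely many fields in $C_c^\infty$. The embedding of $\BD$ into $L^1$ is compact, and $L^1$ limits of gradients are gradients. Lower semicontinuity follows from \eqref{eq:dual}.

(ii) Take a finite smooth partition of unity $(\chi_i)$ on $\overline\Omega$, subordinate to an interior set and to Lipschitz boundary charts. Put $T_k\phi=\sum_i\varrho_{i,k}*(\chi_i\phi)$, where the mollifiers $\varrho_{i,k}$ are shifted so that only values inside $\Omega$ are used. Let $y_k=(T_ku,T_kw)$ for $\TGV^2$, and $y_k=(T_ku,\nabla T_kv)$ for $\ICTV$ with $w=\nabla v$. Then $A_jy_k$ is the sum of $\sum_i\varrho_{i,k}*(\chi_iA_jy)$, whose $L^1$ norm is at most $R_j(y)$, and of terms containing derivatives of $\chi_i$. The latter are mollifications of $L^1$ functions whose sum is zero, because $\sum_i\chi_i=1$. Their sum therefore tends to zero in $L^1$.
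\end{proof}

\begin{lemma}\label{lem:value}
Let $\tau\ge0$. For each $a\in\Ad$, the functional $J_\tau(\cdot;a)$ has a minimiser, and all minimisers have the same first component $S_\tau(a)$. The function $V_\tau$ is concave and locally Lipschitz on $\Ad$, and $S_\tau:\Ad\to L^2(\Omega)$ is continuous. If $y$ and $y'$ are minimisers for $a$ and $a'$, then
\begin{align}
\tfrac12\norm{y'-y}_\mu^2&\le V_\tau(a)+R(y)\cdot(a'-a)-V_\tau(a'),\label{eq:one}\\
\norm{y'-y}_\mu^2&\le (R(y)-R(y'))\cdot(a'-a).\label{eq:two}
\end{align}
For $a\in P$, the supergradients of $V_\tau$ at $a$ are exactly the vectors $R(y)$ with $y$ a minimiser. If $\mu>0$, the minimiser is unique and is a Lipschitz function of $a$ with values in $U$.
\end{lemma}

\begin{proof}
Existence follows from the direct method, with Lemma \ref{lem:basic}(i) if $\mu=0$. Convexity and the quadratic terms give, for every minimiser $y$ and every $\tilde y$ of finite energy,
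\begin{equation}\label{eq:growth}
J_\tau(\tilde y;a)\ge V_\tau(a)+\tfrac12\norm{\tilde y-y}_\mu^2 .
\end{equation}
This proves the uniqueness statements. Using \eqref{eq:growth} at $a'$ with $\tilde y=y$ gives \eqref{eq:one}. Exchanging $a$ and $a'$ and adding gives \eqref{eq:two}.

As an infimum of affine functions, $V_\tau$ is concave. Minimisers satisfy $a_jR_j(y)\le M_\tau$ and $\mu\norm y_U^2\le2M_\tau$, so $R(y)$ is locally bounded on $\Ad$. The continuity statements now follow from \eqref{eq:one} and \eqref{eq:two}. Since $R$ is Lipschitz on $U$, \eqref{eq:two} also gives the last claim.

By \eqref{eq:one}, each $R(y)$ is a supergradient. Conversely, the superdifferential at $a\in P$ is the convex hull of the compact set of limits $r=\lim\nabla V_\tau(a^k)$ with $a^k\to a$ \cite[Theorem 25.6]{Rock}. Here $\nabla V_\tau(a^k)=R(y_k)$ for minimisers $y_k$. Let $y$ be a limit of $(y_k)$ as in Lemma \ref{lem:basic}(i), and write $J_\tau(y;a)=Q(y)+a\cdot R(y)$. By lower semicontinuity, $R(y)\le r$ componentwise and
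\[
V_\tau(a)\ge Q(y)+a\cdot r\ge Q(y)+a\cdot R(y)\ge V_\tau(a).
\]
Hence $y$ is a minimiser and $R(y)=r$. Finally, the set of minimisers is convex, and $R$ is affine on it, because a sum of convex functions is constant only if each of them is affine.
\end{proof}

The learning problem is to minimise the reduced cost $\cF=F\circ S$ over $\Ad$. For the existence and positivity of optimal parameters we refer to \cite{DSV16}.

\section{Lagrange multipliers}\label{sec:lag}

All statements in this section apply to both $\TGV^2$ and $\ICTV$.

\subsection{Differentiability of the solution operator}

We use Alexandrov's theorem in the following form \cite[Theorem 14.25]{Villani}. If $V$ is a finite concave function on an open convex subset of $\R^d$, then for almost every $a$ it is differentiable at $a$ and there is a symmetric matrix $\nabla^2V(a)$ such that, as $\theta\to0$,
\begin{equation}\label{eq:alex}
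\begin{aligned}
V(a+\theta)&=V(a)+\nabla V(a)\cdot\theta+\tfrac12\theta\cdot\nabla^2V(a)\theta+o(|\theta|^2),\\
r&=\nabla V(a)+\nabla^2V(a)\theta+o(|\theta|).
\end{aligned}
\end{equation}
The second expansion is uniform over all supergradients $r$ of $V$ at $a+\theta$.

\begin{theorem}\label{thm:diff}
Let $\gamma\in(0,\infty]$, $\mu\ge0$ and $f\in L^2(\Omega)$.
\begin{enumerate}
\item[(i)] The solution operator $S:P\to L^2(\Omega)$ is Fr\'echet differentiable almost everywhere.
\item[(ii)] The restriction of $S$ to any compact segment in $P$ is of class $H^1$. For all $\alpha_0,\beta_0>0$,
\begin{equation}\label{eq:H1}
\int_0^\infty\alpha\norm{\partial_\alpha S(\alpha,\beta_0)}^2d\alpha\le\tfrac12\norm f^2,\qquad
\int_0^\infty\beta\norm{\partial_\beta S(\alpha_0,\beta)}^2d\beta\le\tfrac12\norm f^2.
\end{equation}
\item[(iii)] We have $S\in H^1_{\loc}(P;L^2(\Omega))$. On each compact rectangle in $P$, its norm is bounded in terms of the rectangle and $\norm f$ alone.
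\end{enumerate}
The same holds for $S_\tau$, $\tau>0$, with $M_\tau$ in place of $\frac12\norm f^2$.
\end{theorem}

\begin{proof}
We fix $\tau\ge0$ and omit it from the notation.

(i) Let $a$ be a point at which \eqref{eq:alex} holds. Then $R(y)=\nabla V(a)$ for every minimiser $y$ at $a$, and the right-hand side of \eqref{eq:one} is $O(|a'-a|^2)$. Consequently the relatively closed sets
\[
E_m=\{a\in P:\ \norm{S(a')-S(a)}\le m|a'-a|\ \text{ for all }a'\in P\text{ with }|a'-a|<1/m\},\quad m\in\mathbb N,
\]
cover almost all of $P$. We conclude by Stepanov's argument. Let $E'$ be the intersection of $E_m$ with a closed disc of diameter less than $1/m$. Then $S|_{E'}$ is Lipschitz. By Kirszbraun's theorem it has a Lipschitz extension $\tilde S:\R^2\to L^2(\Omega)$, which is Fr\'echet differentiable almost everywhere by Rademacher's theorem for maps into Hilbert spaces; see \cite{BL} for both results. Let $a\in E'$ be a density point of $E'$ at which $\tilde S$ is differentiable. For $a'\to a$ we can choose $a''\in E'$ with $|a''-a'|=o(|a'-a|)$. Since $a''\in E_m$,
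\[
S(a')=S(a'')+o(|a'-a|)=\tilde S(a')+o(|a'-a|).
\]
So $S$ is differentiable at $a$. Countably many sets $E'$ cover almost all of $P$, which proves (i).

(ii) Consider a segment $a+t\theta$, $t\in[0,1]$. Choose minimisers $y_t=(u_t,w_t)$ and set $r(t)=\theta\cdot R(y_t)$. By \eqref{eq:two},
\[
\norm{u_t-u_s}^2\le(t-s)(r(s)-r(t))\qquad\text{for }s<t.
\]
In particular $r$ is nonincreasing. For disjoint intervals $(s_i,t_i)$, the Cauchy--Schwarz inequality gives
\[
\sum_i\norm{u_{t_i}-u_{s_i}}\le\Big(\sum_i(t_i-s_i)\Big)^{1/2}(r(0)-r(1))^{1/2}.
\]
Hence $t\mapsto u_t$ is absolutely continuous. Its derivative satisfies $\norm{\dot u_t}^2\le-r'(t)$ almost everywhere, so it is square integrable.

Now follow the line $\beta=\beta_0$, with $r(\alpha)=R_1(y_\alpha)$, and let $k(\alpha)=V(\alpha,\beta_0)-\alpha r(\alpha)$. This is the sum of the remaining terms of the energy, so $0\le k\le M_\tau$. For $\alpha<\alpha'$, \eqref{eq:one} gives $V(\alpha',\beta_0)-V(\alpha,\beta_0)\ge r(\alpha')(\alpha'-\alpha)$, and therefore
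\[
k(\alpha')-k(\alpha)\ge\alpha\,(r(\alpha)-r(\alpha'))\ge\alpha\,\frac{\norm{u_{\alpha'}-u_\alpha}^2}{\alpha'-\alpha}.
\]
Thus $k$ is nondecreasing and $k'\ge\alpha\norm{\partial_\alpha S}^2$ almost everywhere. Integration gives the first bound in \eqref{eq:H1}. The second is proved in the same way.

(iii) The map $S$ is continuous and satisfies $\norm{S-f}^2\le2M_\tau$. It is locally absolutely continuous on every line parallel to an axis. The claim follows from \eqref{eq:H1} and Fubini's theorem.
\end{proof}

We next identify the derivative in the smoothed case $\gamma<\infty$, $\mu>0$. Let $h(\xi)=\xi/\max\{|\xi|,1/\gamma\}$ be the gradient of the Huber function. It is monotone and Lipschitz. The minimiser $y=y(a)$ is characterised by
\begin{equation}\label{eq:state}
\langle y,\Psi\rangle_\mu+\sum_ja_j\int_\Omega h(A_jy)\cdot A_j\Psi=(f,\phi)\qquad\text{for all }\Psi=(\phi,\varphi)\in U.
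\end{equation}
Write $\hat\xi=\xi/|\xi|$. Let $H(\xi)=\gamma I$ if $|\xi|\le1/\gamma$, and $H(\xi)=(I-\hat\xi\otimes\hat\xi)/|\xi|$ otherwise. The directional derivative of $h$ is
\begin{equation}\label{eq:hdir}
h'(\xi;d)=H(\xi)d-\gamma\,\one_{\{|\xi|=1/\gamma\}}\,(\hat\xi\cdot d)_+\,\hat\xi .
\end{equation}
So $h$ is not differentiable on the sphere $|\xi|=1/\gamma$. The argument in \cite{DSV} treats $h$ as differentiable; we keep track of the sets $K_j(a)=\{x\in\Omega:|A_jy(a)|=1/\gamma\}$ instead. With the symmetric and coercive form
\[
B_a(z,\Psi)=\langle z,\Psi\rangle_\mu+\sum_ja_j\int_\Omega H(A_jy)A_jz\cdot A_j\Psi,
\]
the linearised equation in the direction $\theta\in\R^2$ reads
\begin{equation}\label{eq:lin}
B_a(z,\Psi)=-\sum_j\theta_j\int_\Omega h(A_jy)\cdot A_j\Psi\qquad\text{for all }\Psi\in U.
\end{equation}

\begin{theorem}\label{thm:smooth}
Let $\gamma<\infty$ and $\mu>0$. The map $y:\Ad\to U$ is Fr\'echet differentiable, with $y'(a)\theta$ given by \eqref{eq:lin}, at every $a\in\Ad$ for which $K_1(a)$ and $K_2(a)$ are null sets. The same is true at almost every $a$ without any condition on these sets.
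\end{theorem}

\begin{proof}
Fix $a$. Let $z(\theta)$ solve \eqref{eq:lin} with $h'(A_jy;A_jz)$ in place of $H(A_jy)A_jz$. The operator of this equation is Lipschitz and strongly monotone on $U$. Hence $z(\theta)$ exists, is unique, and is Lipschitz and positively homogeneous in $\theta$. In particular, $\{z(\theta):|\theta|=1\}$ is compact in $U$.

The superposition operator $h:L^2\to L^2$ is Lipschitz, and it is directionally differentiable by dominated convergence. Its difference quotients therefore converge uniformly on compact sets of directions. This gives
\[
\norm{h(A_jy+A_jz(\theta))-h(A_jy)-h'(A_jy;A_jz(\theta))}_{L^2}=o(|\theta|).
\]
It follows that $y+z(\theta)$ solves \eqref{eq:state} for the parameter $a+\theta\in\Ad$ up to a residual of size $o(|\theta|)$ in $U^*$. By strong monotonicity,
\[
y(a+\theta)=y(a)+z(\theta)+o(|\theta|)\quad\text{in }U.
\]
If both sets $K_j(a)$ are null, the equation for $z(\theta)$ is \eqref{eq:lin}, and the first claim follows.

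Since $y$ is Lipschitz, it is differentiable at almost every $a\in P$. At such a point $z(-\theta)=-z(\theta)$. Add the equations for $\theta$ and $-\theta$, use \eqref{eq:hdir}, and test with $\Psi=y$. The result is
\[
\sum_ja_j\int_{K_j(a)}|A_jy\cdot A_jz(\theta)|=0.
\]
So the last term of \eqref{eq:hdir} does not contribute, and $z(\theta)$ solves \eqref{eq:lin}.
\end{proof}

\subsection{The adjoint equation}

For the smoothed problem and a differentiable cost, the adjoint state $\Pi\in U$ and the adjoint gradient $\Lambda=\Lambda^{\gamma,\mu}(a)\in\R^2$ of \cite{DSV} are given by
\begin{equation}\label{eq:adj}
B_a(\Pi,\Psi)=-F'(u)\phi\quad\text{for all }\Psi=(\phi,\varphi)\in U,\qquad
\Lambda_j=\int_\Omega h(A_jy)\cdot A_j\Pi .
\end{equation}
Formally, $\Pi$ is the derivative at $\tau=0$ of the minimiser of $J_\tau$, and $\Lambda$ is the corresponding derivative of $R$. The difference quotients remain meaningful without smoothing. For arbitrary $\gamma$ and $\mu$, and for $\tau>0$, we therefore consider
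\begin{equation}\label{eq:sec}
\begin{gathered}
y=(u,w)\in\argmin J(\cdot;a),\qquad \hat y=(\hat u,\hat w)\in\argmin J_\tau(\cdot;a),\\
p_\tau=\frac{\hat u-u}\tau,\qquad\lambda_\tau=\frac{R(\hat y)-R(y)}\tau .
\end{gathered}
\end{equation}
Let $G_\tau=(V_\tau-V)/\tau$. By Lemma \ref{lem:value}, for almost every $a$ we have $\lambda_\tau=\nabla G_\tau(a)$, whichever minimisers are chosen. From \eqref{eq:growth} and $V_\tau(a)\le J_\tau(y;a)$ we obtain, for every $a\in\Ad$,
\begin{equation}\label{eq:G}
\frac1{2\tau}\norm{\hat y-y}_\mu^2+F(\hat u)\le G_\tau(a)\le\cF(a).
\end{equation}
Superscripts indicate the dependence on $(\gamma,\mu)$ where necessary.

\begin{theorem}\label{thm:grad}
Let $F$ be continuously differentiable on $L^2(\Omega)$, with $F'$ bounded on bounded sets. For all $\gamma\in(0,\infty]$ and $\mu\ge0$, the reduced cost $\cF$ belongs to $H^1_{\loc}(P)$ and is differentiable almost everywhere. Moreover:
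\begin{enumerate}
\item[(i)] Let $\gamma\to\infty$ and $\mu\downarrow0$ in any manner. Then the first component of the solution of \eqref{eq:lin} converges to $(S^{\infty,0})'\theta$ weakly in $L^2_{\loc}(P;L^2(\Omega))$, and
\[
\Lambda^{\gamma,\mu}\rightharpoonup\nabla\cF^{\infty,0}\quad\text{in }L^2_{\loc}(P;\R^2).
\]
\item[(ii)] For fixed $\gamma\in(0,\infty]$ and $\mu\ge0$, we have $\lambda_\tau\rightharpoonup\nabla\cF$ in $L^2_{\loc}(P;\R^2)$ as $\tau\downarrow0$.
\item[(iii)] Let $\mu=0$, let $F$ be the $L^2$ cost, and let $f=f_0+\sigma\zeta$ with arbitrary fixed $f_0,\zeta\in L^2(\Omega)$. For almost every noise level $\sigma>0$ and almost every $a\in P$, the adjoint states $p_\tau$ converge strongly in $L^2(\Omega)$ and $\lambda_\tau\to\nabla\cF(a)$ as $\tau\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cost is Lipschitz on bounded sets. By Theorem \ref{thm:diff} and the chain rule, the functions $F\circ S_\tau$ are differentiable almost everywhere and bounded in $H^1_{\loc}(P)$, uniformly in $\gamma$, $\mu$ and $\tau\in[0,1]$.

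(i) Since $|\xi|\le|\xi|_\gamma+\frac1{2\gamma}$, inequality \eqref{eq:growth} for the unsmoothed problem gives
\[
\tfrac12\norm{S^{\gamma,\mu}(a)-S^{\infty,0}(a)}^2\le V^{\gamma,\mu}(a)-V^{\infty,0}(a)+\frac{(\alpha+\beta)|\Omega|}{2\gamma}.
\]
By Lemma \ref{lem:basic}(ii) and $|\xi|_\gamma\le|\xi|$, we have $\limsup V^{\gamma,\mu}(a)\le V^{\infty,0}(a)$. So $S^{\gamma,\mu}$ and $\cF^{\gamma,\mu}$ converge pointwise and boundedly. The uniform bounds turn this into weak convergence in $H^1_{\loc}$. By Theorem \ref{thm:smooth}, for almost every $a$ the derivative $(S^{\gamma,\mu})'(a)\theta$ is the first component $z_1$ of the solution $z$ of \eqref{eq:lin}. At such points
\[
\nabla\cF^{\gamma,\mu}(a)\cdot\theta=F'(u)z_1=-B_a(\Pi,z)=\Lambda^{\gamma,\mu}(a)\cdot\theta .
\]

(ii) For fixed $a$, the function $s\mapsto V_s(a)$ is concave and has the supergradient $F(S_s(a))$ at $s$. By \eqref{eq:G} it is continuous at $0$, and $S_s(a)\to S(a)$ as $s\downarrow0$. Hence
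\[
G_\tau=\frac1\tau\int_0^\tau F\circ S_s\,ds .
\]
These averages are bounded in $H^1_{\loc}(P)$, and converge pointwise and boundedly to $\cF$. Their gradients $\lambda_\tau$ therefore converge weakly to $\nabla\cF$.

(iii) Fix $\sigma_1>0$, put $f_1=f_0+\sigma_1\zeta$, and define on $(0,\infty)^4$
\[
\mathcal V(a,s_1,s_0)=\min_y\ \tfrac{s_1}2\norm{u-f_1}^2+\tfrac{s_0}2\norm{u-f_0}^2+a\cdot R(y).
\]
This function is concave, and every minimiser provides the supergradient $(R(y),\frac12\norm{u-f_1}^2,F(u))$. Inequality \eqref{eq:one} holds in these four parameters, with the left-hand side multiplied by the sum of the two fidelity weights at the second point. By the proof of Theorem \ref{thm:diff}(i), at almost every point both \eqref{eq:alex} holds for $\mathcal V$ and the minimising $u$ is differentiable. The set of such points is a cone, because scaling all four weights leaves the minimisers unchanged. It therefore contains $(a,s,1-s)$ for almost every $(a,s)\in P\times(0,1)$.

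For $\sigma=s\sigma_1$, the functional $J_\tau(\cdot;a)$ differs by a constant from the one that defines $\mathcal V(a,s,1-s+\tau)$. So at these points $p_\tau\to\partial_{s_0}u$. By the second line of \eqref{eq:alex} and the symmetry of the Hessian,
\[
\lambda_\tau\to\partial_{s_0}\nabla_a\mathcal V=\nabla_a\partial_{s_0}\mathcal V=\nabla\cF(a).
\]
Since $\sigma_1$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Optimality condition}

An optimal parameter may lie in the exceptional set of Theorem \ref{thm:diff}. The following system does not require differentiability. It is expressed through the quotients \eqref{eq:sec}, which by Theorem \ref{thm:grad} represent the gradient when the cost is smooth.

\begin{theorem}\label{thm:opt}
Let $\gamma\in(0,\infty]$ and $\mu\ge0$. Let $\bar a\in\Ad$ be a local minimiser of $\cF$ with $\cF(\bar a)<\infty$, and put $\bar u=S(\bar a)$. For every small $\tau>0$ there are $a^\tau\in\Ad$, states $y^\tau,\hat y^\tau\in X$ and multipliers $\kappa^\tau\in\R^2$ such that
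\begin{subequations}\label{eq:kkt}
\begin{gather}
y^\tau\in\argmin J(\cdot;a^\tau),\qquad\hat y^\tau\in\argmin J_\tau(\cdot;a^\tau),\\
\kappa^\tau=\lambda^\tau+2(a^\tau-\bar a),\qquad\text{where}\quad\lambda^\tau=\frac{R(\hat y^\tau)-R(y^\tau)}\tau,\\
\kappa_j^\tau\ge0,\qquad a_j^\tau\kappa_j^\tau=0,\qquad j=1,2.\label{eq:comp}
\end{gather}
\end{subequations}
As $\tau\downarrow0$ we have $a^\tau\to\bar a$, $u^\tau\to\bar u$ and $\hat u^\tau\to\bar u$ in $L^2(\Omega)$, and $F(\hat u^\tau)\to F(\bar u)$. In particular, $\lambda_j^\tau\to0$ whenever $\bar a_j>0$. For the $L^2$ cost, $|a^\tau-\bar a|^2\le\tau F(\bar u)$.
\end{theorem}

\begin{proof}
Let $\mathcal N$ be a compact neighbourhood of $\bar a$ in $\Ad$ on which $\cF\ge\cF(\bar a)$. Let $a^\tau$ minimise the continuous function $G_\tau(a)+|a-\bar a|^2$ over $\mathcal N$, and let $\hat y^\tau$ be any minimiser of $J_\tau(\cdot;a^\tau)$. By \eqref{eq:G},
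\begin{equation}\label{eq:pen}
\frac1{2\tau}\norm{\hat u^\tau-S(a^\tau)}^2+F(\hat u^\tau)+|a^\tau-\bar a|^2\le G_\tau(a^\tau)+|a^\tau-\bar a|^2\le F(\bar u).
\end{equation}
Suppose that $a^\tau\to a'$ along a sequence. Then $\hat u^\tau\to S(a')$, and lower semicontinuity gives $\cF(a')+|a'-\bar a|^2\le\cF(\bar a)$. Hence $a'=\bar a$. Together with \eqref{eq:pen}, this proves the convergence statements. For the $L^2$ cost, minimising over $\hat u^\tau$ shows that the first two terms in \eqref{eq:pen} add up to at least $\cF(a^\tau)/(1+\tau)\ge F(\bar u)/(1+\tau)$. This gives the rate.

For small $\tau$, the point $a^\tau$ is interior to $\mathcal N$ relative to $\Ad$. Put $r=R(\hat y^\tau)+2\tau(a^\tau-\bar a)$. The minimality of $a^\tau$ and \eqref{eq:one} give, for $a\in\Ad$ near $a^\tau$,
\begin{equation}\label{eq:super}
\begin{aligned}
V(a)-V(a^\tau)&\le V_\tau(a)-V_\tau(a^\tau)+\tau\big(|a-\bar a|^2-|a^\tau-\bar a|^2\big)\\
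&\le r\cdot(a-a^\tau)+\tau|a-a^\tau|^2 .
\end{aligned}
\end{equation}
If $a^\tau\in P$, concavity shows that $r$ is a supergradient of $V$ at $a^\tau$. By Lemma \ref{lem:value}, $r=R(y^\tau)$ for some minimiser $y^\tau$, and \eqref{eq:kkt} holds with $\kappa^\tau=0$.

If $a^\tau\notin P$, then $\mu>0$ and we take $y^\tau=y(a^\tau)$. By \eqref{eq:one}, $V(a)-V(a^\tau)\ge R(y(a))\cdot(a-a^\tau)$, and $R(y(a))$ is continuous in $a$. Thus \eqref{eq:super} implies $(r-R(y^\tau))\cdot(a-a^\tau)\ge0$ for all $a\in\Ad$. Since $r-R(y^\tau)=\tau\kappa^\tau$, this is \eqref{eq:comp}.
\end{proof}

We record what the system gives in the limit $\tau\downarrow0$. Part (ii) below is the optimality system of \cite[Theorem 3.2]{DSV}, now for both regularisers. Its assumption on $F$ holds for both costs of Section \ref{sec:prob}.

\begin{corollary}
Consider the situation of Theorem \ref{thm:opt}.
\begin{enumerate}
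\item[(i)] Let $(\gamma,\mu)=(\infty,0)$ and $F\in C^1(L^2(\Omega))$. Then $p^\tau=(\hat u^\tau-u^\tau)/\tau$ is bounded in $L^2(\Omega)$ as $\tau\downarrow0$, and each weak limit point $p$ satisfies
\[
(f-\bar u,p)=0,\qquad(p+F'(\bar u),\bar u)=0,\qquad(p+F'(\bar u),p)\le0 .
\]
\item[(ii)] Let $\gamma<\infty$, $\mu>0$ and $F\in C^1(H^1(\Omega))$, and let $K_1(\bar a)$ and $K_2(\bar a)$ be null sets. Then $\Pi^\tau=(\hat y^\tau-y^\tau)/\tau$ converges weakly in $U$ to the solution $\Pi$ of \eqref{eq:adj} at $\bar a$, and $\lambda^\tau\to\Lambda$. Moreover $\Lambda_j\ge0$ and $\bar a_j\Lambda_j=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The functions $r=f-u^\tau$ and $\hat r=r-\tau(p^\tau+F'(\hat u^\tau))$ are subgradients of the seminorm $\mathcal R_{a^\tau}$ at $u^\tau$ and $\hat u^\tau$, respectively. Also $\mathcal R_{a^\tau}(\hat u^\tau)-\mathcal R_{a^\tau}(u^\tau)=\tau a^\tau\cdot\lambda^\tau$. Convexity and one-homogeneity give
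\[
(r,p^\tau)\le a^\tau\cdot\lambda^\tau\le(\hat r,p^\tau),\qquad(\hat r-r,u^\tau)\le0\le(\hat r-r,\hat u^\tau).
\]
The first pair of inequalities implies $(p^\tau+F'(\hat u^\tau),p^\tau)\le0$, so $p^\tau$ is bounded. Divide the second pair by $\tau$, and pass to the limit using $\lambda^\tau\to0$ and the weak lower semicontinuity of the norm.

(ii) By Lemma \ref{lem:value}, \eqref{eq:G} and \eqref{eq:pen}, both $y^\tau$ and $\hat y^\tau$ converge to $y(\bar a)$ in $U$. Subtracting their Euler equations gives
\[
\langle\Pi^\tau,\Psi\rangle_\mu+\sum_ja_j^\tau\int_\Omega H_j^\tau A_j\Pi^\tau\cdot A_j\Psi=-F'(\hat u^\tau)\phi,\qquad
H_j^\tau=\int_0^1H\big(A_j(y^\tau+s\tau\Pi^\tau)\big)\,ds .
\]
Since $0\le H_j^\tau\le\gamma I$, the family $\Pi^\tau$ is bounded in $U$. Since $K_j(\bar a)$ is null, $H_j^\tau\to H(A_jy(\bar a))$ in measure. So every weak limit point solves \eqref{eq:adj}. Finally,
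\[
\lambda_j^\tau=\int_0^1\!\!\int_\Omega h\big(A_j(y^\tau+s\tau\Pi^\tau)\big)\cdot A_j\Pi^\tau\,dx\,ds\to\Lambda_j,
\]
and we pass to the limit in \eqref{eq:comp}.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $(\gamma,\mu)=(\infty,0)$. We verify solutions by the usual duality argument. Suppose that $r\in L^2(\Omega)$ and $y=(u,w)\in X$ satisfy $u=f-r$ and
\begin{equation}\label{eq:cert}
(r,\tilde u)\le a\cdot R(\tilde y)\ \text{ for all }\tilde y\in X\text{ smooth on }\overline\Omega,\qquad(r,u)=a\cdot R(y).
\end{equation}
By Lemma \ref{lem:basic}(ii) the inequality extends to all of $X$. Then
\[
J(\tilde y;a)\ge\tfrac12\norm{\tilde u-f}^2+(r,\tilde u)\ge\tfrac12\norm r^2+(r,u)=J(y;a),
\]
so that $S(a)=u$.

\subsection{The constant and the exceptional set}

Let $\Omega=(-1,1)^n$. Let $f=1$ for $|x_1|<1/2$ and $f=-1$ elsewhere. There is a function $\psi(x_1)$ with $\psi''=f$ and $\psi(\pm1)=\psi'(\pm1)=0$, and it satisfies $|\psi'|\le1/2$ and $|\psi|\le1/4$. For smooth $\tilde y$,
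\[
(f,\tilde u)=-\int_\Omega\psi'\,(\partial_1\tilde u-\tilde w_1)+\int_\Omega\psi\,\partial_1\tilde w_1\le\tfrac12R_1(\tilde y)+\tfrac14R_2(\tilde y).
\]
Moreover $|Df|(\Omega)=2\norm f^2$. So for $\beta\ge1/4$, condition \eqref{eq:cert} holds with $r=\min\{2\alpha,1\}f$ and $w=0$. For both regularisers we get
\[
S(\alpha,\beta)=(1-2\alpha)_+f,\qquad\beta\ge1/4 .
\]
The first inequality in \eqref{eq:H1} is then an equality. Also, $S$ is not differentiable on the half-line $\alpha=1/2$, $\beta\ge1/4$, so an exceptional set in Theorem \ref{thm:diff}(i) is unavoidable.

\subsection{The exponent}

\begin{theorem}\label{thm:sharp}
There are a polygonal Lipschitz domain $\Omega\subset\R^2$, an image $f\in L^\infty(\Omega)$ and constants $c,\delta>0$ such that the $\ICTV$ solution operator satisfies
\begin{equation}\label{eq:lower}
\norm{S(\alpha,\alpha-t)-S(\alpha,\alpha)}\ge c\,\frac{\sqrt t}{1+|\log t|}\qquad\text{whenever }1-\delta<\alpha-t<\alpha<1+\delta .
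\end{equation}
In particular, $S\notin W^{1,q}_{\loc}(P;L^2(\Omega))$ for every $q>2$.
\end{theorem}

The domain consists of two rooms joined by a corridor. For $\varepsilon\in(0,1/2)$ let
\begin{gather*}
\Omega_-=(-2,-1)\times(-1,1),\qquad\Omega_0=(-1,1)\times(-\varepsilon,\varepsilon),\qquad\Omega_+=(1,2)\times(-1,1),\\
\Gamma_\pm=\{\pm1\}\times(-\varepsilon,\varepsilon),\qquad\Omega=\Omega_-\cup\Gamma_-\cup\Omega_0\cup\Gamma_+\cup\Omega_+ .
\end{gather*}
Consider the continuous ramp that equals $x_1$ in the corridor and is constant in each room. Its first- and second-order total variations both equal $4\varepsilon$. When $\alpha=\beta$, it can be moved between the two components of the infimal convolution at no cost, and this is the source of the instability.

The dual certificate is modelled on moment fields in plate theory, where twisting moments along a free edge produce point forces at corners. Accordingly we write
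\[
e_\pm(\phi)=\phi(\pm1,\varepsilon)+\phi(\pm1,-\varepsilon).
\]
We first treat the right-hand room, where we use the coordinate $\xi=x_1-1\in(0,1)$.

\begin{lemma}\label{lem:room}
There are $\varepsilon\in(0,1/2)$, $\delta\in(0,1/10)$ and $g\in L^\infty(\Omega_+)$ with the following property. For $|\alpha-1|,|\beta-1|<\delta$ there is an affine function $k(\xi)$, depending linearly on $(\alpha-1,\beta-1)$, such that for all $\phi\in C^2(\overline{\Omega}_+)$
\begin{align}
\Big|\int_{\Omega_+}(g+k)\phi-\alpha\int_{\Gamma_+}\phi\Big|&\le\alpha\int_{\Omega_+}|\nabla\phi|,\label{eq:room1}\\
\Big|\int_{\Omega_+}(g+k)\phi-\alpha\varepsilon\,e_+(\phi)+\beta\int_{\Gamma_+}\partial_1\phi\Big|&\le\beta\int_{\Omega_+}|\nabla^2\phi|.\label{eq:room2}
\end{align}
\end{lemma}

\begin{proof}
Let $\Sigma=(1,2)\times(-\varepsilon,\varepsilon)$. Define the weight $\omega=\xi$ on $\Sigma$ and $\omega=1$ on $\Omega_+\setminus\Sigma$. Denote by $T_1(\phi)$ and $T_2(\phi)$ the expressions inside the absolute values in \eqref{eq:room1} and \eqref{eq:room2} for $\alpha=\beta=1$ and $k=0$. We first construct $g$ such that
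\begin{equation}\label{eq:slack}
|T_1(\phi)|\le\int_{\Omega_+}\Big(1-\frac\omega6\Big)|\nabla\phi|,\qquad
|T_2(\phi)|\le\int_{\Omega_+}\Big(1-\frac{\omega^2}2\Big)|\nabla^2\phi| .
\end{equation}
We shall use that, on a planar Lipschitz domain, $W^{1,1}$ embeds into $L^2$ and $W^{2,1}$ into the functions continuous up to the boundary.

\emph{Step 1: definition of $g$.} On $Q=(0,1)\times(0,1/2)$ fix a bounded function $\rho_0$, supported where the first coordinate exceeds $1/2$, such that $\int_Q\rho_0l=l(0,0)$ for all affine $l$. The embedding and Poincar\'e's inequality give
\begin{equation}\label{eq:point}
\Big|\int_Q\rho_0\phi-\phi(0,0)\Big|\le c_0\int_Q|\nabla^2\phi| .
\end{equation}
Extend $\rho_0$ by zero and put $\rho(x)=\rho_0(\xi,|x_2|-\varepsilon)$. The two corresponding copies of $Q$ lie in $\Omega_+\setminus\Sigma$. Define
\[
m(\xi)=1-3\xi^2+2\xi^3,\qquad g=-m''(\xi)\one_\Sigma+\varepsilon\rho .
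\]
Note that $g$ is even in $x_2$.

\emph{Step 2: the bound for $T_2$.} We have $m(0)=1$ and $m'(0)=m(1)=m'(1)=0$. Integration by parts gives
\[
T_2(\phi)=-\int_\Sigma m\,\partial_{11}\phi+\varepsilon\Big(\int_{\Omega_+}\rho\phi-e_+(\phi)\Big).
\]
Since $0\le m\le1-\xi^2$, the second bound in \eqref{eq:slack} follows from \eqref{eq:point} if $c_0\varepsilon\le1/2$.

\emph{Step 3: the bound for $T_1$.} Let $\vartheta(\xi)=m'(\xi)+\min\{1,2-2\xi\}$, so that $\vartheta(0)=1$ and $\vartheta(1)=0$. Integration by parts gives
\[
T_1(\phi)=\int_\Sigma\vartheta\,\partial_1\phi+\int_{\Omega_+}\tilde\rho\,\phi,\qquad\tilde\rho=\varepsilon\rho-2\cdot\one_{\Sigma\cap\{\xi>1/2\}} .
\]
The function $\tilde\rho$ has mean zero and $L^2$ norm $O(\sqrt\varepsilon)$, and it is supported in the fixed rectangle $\Omega_+\cap\{\xi>1/2\}$. By the Sobolev--Poincar\'e inequality,
\[
\Big|\int_{\Omega_+}\tilde\rho\,\phi\Big|\le c_1\sqrt\varepsilon\int_{\Omega_+\cap\{\xi>1/2\}}|\nabla\phi|,
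\]
with $c_1$ independent of $\varepsilon$. For $\xi\le1/2$ we have $\vartheta=1-6\xi+6\xi^2\in[-\frac12,1-3\xi]$, so $|\vartheta|\le1-\xi$. For $\xi\ge1/2$ we have $|\vartheta|=(1-\xi)(6\xi-2)\le2/3$. The first bound in \eqref{eq:slack} follows if $c_1\sqrt\varepsilon\le1/6$. We now fix $\varepsilon$; later constants may depend on it.

\emph{Step 4: weighted Poincar\'e inequalities.} We claim that
\begin{equation}\label{eq:poinc}
\begin{aligned}
\inf_{l\text{ constant}}\norm{\phi-l}_{L^1(\Omega_+)}&\le c_2\int_{\Omega_+}\omega|\nabla\phi|,\\
\inf_{l\text{ affine}}\Big(\norm{\phi-l}_{L^1(\Omega_+)}+|e_+(\phi-l)|\Big)&\le c_2\int_{\Omega_+}\omega^2|\nabla^2\phi| .
\end{aligned}
\end{equation}
Remove the closure of $\Sigma\cap\{\xi<1/2\}$ from $\Omega_+$. What remains is a connected polygon $\Omega'$ on which $\omega\ge1/2$, and whose closure contains $(1,\pm\varepsilon)$. For suitable $l$, the ordinary Poincar\'e inequalities control $\phi-l$ in $W^{1,1}(\Omega')$ in the first case, and in $W^{2,1}(\Omega')$ in the second. The latter also controls $e_+(\phi-l)$. The removed piece is handled on horizontal lines by the Hardy inequalities
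\[
\int_0^{1/2}\xi^i|\psi|\,d\xi\le\int_{1/2}^1|\psi|\,d\xi+\int_0^1\xi^{i+1}|\psi'|\,d\xi,\qquad i=0,1.
\]
These follow by integrating $|\psi(\xi)|\le2\int_{1/2}^1|\psi|+\int_\xi^1|\psi'|$ against $\xi^i$. We apply the case $i=0$ to $\phi-l$ and, for the second claim, also the case $i=1$ to $\partial_1(\phi-l)$.

\emph{Step 5: perturbation.} Testing \eqref{eq:slack} with $1$ and $\xi$ gives $\int g=2\varepsilon$ and $\int g\xi=-2\varepsilon$. Define the affine function $k(\xi)$ by
\begin{equation}\label{eq:mom}
\int_{\Omega_+}(g+k)=2\varepsilon\alpha,\qquad\int_{\Omega_+}(g+k)\xi=-2\varepsilon\beta .
\end{equation}
It depends linearly on $(\alpha-1,\beta-1)$. The expressions in \eqref{eq:room1} and \eqref{eq:room2} equal
\begin{gather*}
\alpha T_1(\phi)+\Big[\int_{\Omega_+}((1-\alpha)g+k)\phi\Big],\\
\beta T_2(\phi)+\Big[\int_{\Omega_+}((1-\beta)g+k)\phi-(\alpha-\beta)\varepsilon\,e_+(\phi)\Big].
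\end{gather*}
By \eqref{eq:mom} and evenness in $x_2$, the first bracket vanishes on constants and the second on affine functions. By \eqref{eq:poinc} they are bounded in absolute value by $c_3\delta\int\omega|\nabla\phi|$ and $c_3\delta\int\omega^2|\nabla^2\phi|$, respectively. For small $\delta$ these terms are absorbed by the margins in \eqref{eq:slack}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $\varepsilon$, $\delta$ and $g$ from Lemma \ref{lem:room}. Let $L(s)=1-\log|s|$, with the convention $1/L(0)=0$. Define $f$, odd in $x_1$, by
\[
f=x_1+\frac{x_1}{L(x_1)}\ \text{ in }\Omega_0,\qquad f=3+g\ \text{ in }\Omega_+ .
\]

\emph{Step 1: the candidate solution.} For $\ell\in[0,1/2]$ let
\[
b(s)=s\Big(\frac1{L(s)}-\frac1{L(\ell)}\Big)\one_{\{|s|<\ell\}},\qquad t(\ell)=\int_0^\ell s\,|b(s)|\,ds .
\]
The function $b$ is odd, and $b\le0$ on $(0,1)$. The function $t(\ell)$ is continuous and strictly increasing, with $t(0)=0$ and $t(\ell)\le\ell$. Restricting the integral to $(\ell/4,\ell/2)$ shows that
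\begin{equation}\label{eq:tl}
t(\ell)\ge c_4\,\ell^3/L(\ell)^2
\end{equation}
for some $c_4>0$. Decrease $\delta$ so that $2\delta<t(1/2)$, and so that the function $k$ of Lemma \ref{lem:room} always satisfies $|k(0)|<1$ and $|k'|<1$.

Let $1-\delta<\beta\le\alpha<1+\delta$. Put $t=\alpha-\beta$, and choose $\ell<1/2$ with $t(\ell)=t$. Define $r$, odd in $x_1$, by
\[
r=b(x_1)\ \text{ in }\Omega_0,\qquad r=g+k\ \text{ in }\Omega_+ .
\]
We shall prove that $S(\alpha,\beta)=f-r$. We begin with the inequalities
\begin{equation}\label{eq:feas}
|(r,\phi)|\le\alpha\int_\Omega|\nabla\phi|,\qquad|(r,\phi)|\le\beta\int_\Omega|\nabla^2\phi|\qquad\text{for }\phi\in C^\infty(\overline\Omega).
\end{equation}
Let $N$ be the odd function on $[-1,1]$ with $N'(s)=-\int_s^1b$. Then $N''=b$ and $0\le N'\le1/8$. Moreover $N(s)=t$ for $s\ge\ell$, so $|N|\le t$.

\emph{Step 2: the first inequality in \eqref{eq:feas}.} In the corridor,
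\[
\int_{\Omega_0}b\phi+\alpha\int_{\Gamma_+}\phi-\alpha\int_{\Gamma_-}\phi=\int_{\Omega_0}(\alpha-N')\,\partial_1\phi,
\]
and $|\alpha-N'|\le\alpha$. We combine this with \eqref{eq:room1} and its mirror image in $\Omega_-$. The terms on $\Gamma_\pm$ cancel, and the inequality follows.

\emph{Step 3: the second inequality in \eqref{eq:feas}.} By \eqref{eq:room2} and its mirror image, it suffices to show that $|T(\phi)|\le\beta\int_{\Omega_0}|\nabla^2\phi|$, where
\[
T(\phi)=\int_{\Omega_0}b\phi+\alpha\varepsilon\,(e_+(\phi)-e_-(\phi))-\beta\int_{\Gamma_+\cup\Gamma_-}\partial_1\phi .
\]
Integration by parts gives
\[
\int_{\Omega_0}N\,\partial_{11}\phi=\int_{\Omega_0}b\phi+t\int_{\Gamma_+\cup\Gamma_-}\partial_1\phi .
\]
For $\psi=x_1x_2$ it also gives
\[
\int_{\Omega_0}\big(\partial_1\psi\,\partial_{12}\phi-\partial_2\psi\,\partial_{11}\phi\big)=\varepsilon\,(e_+(\phi)-e_-(\phi))-\int_{\Gamma_+\cup\Gamma_-}\partial_1\phi .
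\]
The integrand on the left is the Jacobian determinant of $(\psi,\partial_1\phi)$. So the last identity holds for every Lipschitz function $\psi$ that equals $x_1x_2$ on $\partial\Omega_0$. As $t-\alpha=-\beta$, for any such $\psi$ we obtain
\[
T(\phi)=\int_{\Omega_0}Z:\nabla^2\phi,\qquad
Z=\begin{pmatrix}N-\alpha\,\partial_2\psi&\frac\alpha2\,\partial_1\psi\\[2pt]\frac\alpha2\,\partial_1\psi&0\end{pmatrix}.
\]
We choose $\psi$ odd in each variable, with
\[
\psi=\min\Big\{x_2,\ \max\Big\{0,\ \varepsilon x_1-\frac{\varepsilon-x_2}2\Big\}\Big\}\qquad\text{for }x_1,x_2\ge0 .
\]
This function vanishes on both axes and has the required boundary values. In the first quadrant, $\nabla\psi$ takes only the values $(0,1)$, $(\varepsilon,\frac12)$ and $(0,0)$. The first occurs only where $x_1\ge1/2>\ell$, and there $|Z|=|t-\alpha|=\beta$. In the other two cases,
\[
|Z|\le t+\alpha\sqrt{\tfrac14+\tfrac{\varepsilon^2}2}\le0.2+1.1\sqrt{3/8}<0.9<\beta .
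\]
By symmetry $|Z|\le\beta$ almost everywhere in $\Omega_0$, and \eqref{eq:feas} is proved. For a smooth state $\tilde y=(\tilde u,\nabla\tilde v)$, we apply the two inequalities to $\tilde u-\tilde v$ and to $\tilde v$, respectively. This gives the inequality in \eqref{eq:cert}.

\emph{Step 4: the equality in \eqref{eq:cert}.} The function $u=f-r$ depends only on $x_1$ and is odd. It is given by
\[
u=x_1+\frac{x_1}{L(\max\{|x_1|,\ell\})}\ \text{ in }\Omega_0,\qquad u=3-k(\xi)\ \text{ in }\Omega_+ .
\]
Let $d=1+1/L(\ell)$, and put
\[
v=d\,x_1-(d+k')\big[(x_1-1)_+-(-x_1-1)_+\big].
\]
Then $u-v$ is constant in each room, is nondecreasing in the corridor, and vanishes for $|x_1|\le\ell$. It jumps upwards by $1-k(0)>0$ across $\Gamma_-$ and $\Gamma_+$. Up to a constant, $u-v$ is therefore a superposition, with nonnegative weights, of the functions $\one_{\{x_1>s\}}$ with $\ell\le|s|\le1$. Each of these has total variation $2\varepsilon$ in $\Omega$, and by \eqref{eq:mom} satisfies $(r,\one_{\{x_1>s\}})=2\varepsilon\alpha$. Since $(r,1)=0$, we conclude that
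\[
(r,u-v)=\alpha\,|D(u-v)|(\Omega).
\]
Next, $(r,x_1)=0$ by \eqref{eq:feas}, and $d+k'>0$. So \eqref{eq:mom} gives
\[
(r,v)=4\varepsilon\beta\,(d+k')=\beta\,|D\nabla v|(\Omega).
\]
Hence \eqref{eq:cert} holds with $y=(u,\nabla v)$, and $S(\alpha,\beta)=f-r$.

\emph{Step 5: conclusion.} For $\beta=\alpha$ we have $\ell=0$ and $b=0$. So for $t>0$, the difference $S(\alpha,\alpha-t)-S(\alpha,\alpha)$ equals $-b(x_1)$ in the corridor. The Cauchy--Schwarz inequality gives $t^2\le\frac{\ell^3}3\int_0^\ell b^2$. With \eqref{eq:tl} and $L(\ell)\le L(t)$, we obtain
\[
\norm{S(\alpha,\alpha-t)-S(\alpha,\alpha)}^2\ge4\varepsilon\int_0^\ell b^2\ge12\varepsilon\,\frac{t^2}{\ell^3}\ge12\varepsilon c_4\,\frac t{L(t)^2}.
\]
This is \eqref{eq:lower}. If $S$ belonged to $W^{1,q}_{\loc}$ for some $q>2$, then for almost every $\alpha$ the continuous map $S(\alpha,\cdot)$ would be locally H\"older with exponent $1-1/q>1/2$. This contradicts \eqref{eq:lower}.
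\end{proof}

\begin{remark}
The singularity is visible in the learning problem itself. Take the $L^2$ cost with $f_0=f-\operatorname{sgn}(x_1)\one_{\Omega_0}$. In the rooms, the solution above is affine in $(\alpha,\beta)$. In the corridor, $\int_{\Omega_0}|b|\ge4\varepsilon t/\ell$. Therefore
\[
\frac{\cF(\alpha,\alpha-t)-\cF(\alpha,\alpha)}t\ge\frac{4\varepsilon}\ell-O(1)\longrightarrow\infty\qquad\text{as }t\downarrow0 .
\]
So the reduced cost is not locally Lipschitz. By Theorem \ref{thm:grad}(i), the adjoint gradients $\Lambda^{\gamma,\mu}$ cannot remain locally bounded as the smoothing vanishes, although they remain bounded in $L^2_{\loc}$.
\end{remark}

\section*{Conclusion and Outlook}

The $\TGV^2$ and $\ICTV$ learning problems admit a first-order theory in function space without Huber or elliptic regularisation. The solution operator is differentiable almost everywhere and has a square integrable derivative. The adjoint gradients of the smoothed problems approximate the true gradient, and every local minimiser with positive weights satisfies a sequential optimality system.

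Several questions remain open. We have shown that the exponent $2$ is optimal for $\ICTV$, but we do not know whether it is optimal for $\TGV^2$. The convergence in Theorem \ref{thm:grad}(i) is weak, and we do not know whether it holds almost everywhere. Finally, the Huberised total variation cost is covered by Theorem \ref{thm:opt} but not by Theorem \ref{thm:grad}, because it is not continuous on $L^2(\Omega)$. We have not established differentiability of its reduced cost for $\mu=0$.

{\small
\begin{thebibliography}{99}

\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis, Vol.~1}. American Mathematical Society, 2000.

\bibitem{BKP} K.~Bredies, K.~Kunisch and T.~Pock. Total generalized variation. \emph{SIAM J. Imaging Sci.} 3 (2010), 492--526.

\bibitem{CL} A.~Chambolle and P.-L.~Lions. Image recovery via total variation minimization and related problems. \emph{Numer. Math.} 76 (1997), 167--188.

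\bibitem{DFFI} E.~Davoli, R.~Ferreira, I.~Fonseca and J.~A.~Iglesias. Dyadic partition-based training schemes for TV/TGV denoising. \emph{J. Math. Imaging Vision} 66 (2024), 1070--1108.

\bibitem{D23} J.~C.~De los Reyes. Bilevel imaging learning problems as mathematical programs with complementarity constraints: reformulation and theory. arXiv:2110.02273.

\bibitem{DS} J.~C.~De los Reyes and C.-B.~Sch\"onlieb. Image denoising: learning the noise model via nonsmooth PDE-constrained optimization. \emph{Inverse Probl. Imaging} 7 (2013), 1183--1214.

\bibitem{DSV} J.~C.~De los Reyes, C.-B.~Sch\"onlieb and T.~Valkonen. Bilevel parameter learning for higher-order total variation regularisation models. arXiv:1508.07243, 2015. All references are to this version.

\bibitem{DSV16} J.~C.~De los Reyes, C.-B.~Sch\"onlieb and T.~Valkonen. The structure of optimal parameters for image restoration problems. \emph{J. Math. Anal. Appl.} 434 (2016), 464--500.

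\bibitem{DV} J.~C.~De los Reyes and D.~Villac\'is. Optimality conditions for bilevel imaging learning problems with total variation regularization. arXiv:2107.08100.

\bibitem{Domke} J.~Domke. Implicit differentiation by perturbation. In \emph{Advances in Neural Information Processing Systems 23}, 2010.

\bibitem{FKS} M.~Fornasier, J.~Klemenc and A.~Scagliotti. Trade-off invariance principle for minimizers of regularized functionals. arXiv:2411.11639.

\bibitem{HPRS} M.~Hinterm\"uller, K.~Papafitsoros, C.~N.~Rautenberg and H.~Sun. Dualization and automatic distributed parameter selection of total generalized variation via bilevel optimization. \emph{Numer. Funct. Anal. Optim.} 43 (2022), 887--932.

\bibitem{IJT} K.~Ito, B.~Jin and T.~Takeuchi. Multi-parameter Tikhonov regularization. arXiv:1102.1173.

\bibitem{KP} K.~Kunisch and T.~Pock. A bilevel optimization approach for parameter learning in variational models. \emph{SIAM J. Imaging Sci.} 6 (2013), 938--983.

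\bibitem{KKWN} J.~Kwon, D.~Kwon, S.~Wright and R.~Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753.

\bibitem{PPRV} V.~Pagliari, K.~Papafitsoros, B.~Rai\c{t}\u{a} and A.~Vikelis. Bilevel training schemes in imaging for total-variation-type functionals with convex integrands. arXiv:2112.10682.

\bibitem{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SB} B.~Scellier and Y.~Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. \emph{Front. Comput. Neurosci.} 11 (2017), 24.

\bibitem{SV} E.~Suonper\"a and T.~Valkonen. Single-loop approaches to nonsmooth bilevel optimisation. arXiv:2606.19143.

\bibitem{Temam} R.~Temam. \emph{Mathematical Problems in Plasticity}. Gauthier-Villars, 1985.

\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

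\bibitem{YZ} J.~J.~Ye and D.~L.~Zhu. Optimality conditions for bilevel programming problems. \emph{Optimization} 33 (1995), 9--27.

\end{thebibliography}
}

\end{document}
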